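# Density of Cholesky pivots for translation-invariant kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cholesky algorithm with complete pivoting converges on every Lipschitz positive definite kernel, whether or not its pivots fill the domain. We ask whether a translation-invariant kernel $K(x,y)=\varphi(\|x-y\|)$ forces them to fill it. It does not: in every dimension $d$ there is an analytic, strictly positive definite kernel of this form whose pivots never enter some ball. One extra dimension of positive definiteness changes the answer. If $\varphi$ is nonconstant, Hölder continuous, and positive definite on $\mathbb R^{d+1}$, then the pivots are dense in every domain in $\mathbb R^d$. Moreover, for infinitely many $n$, each ball in the domain of radius $r\ge C(n^{-1/d}\log n)^{1/(d+1)}$ contains at least $cr^dn$ of the first $n$ pivots. For the Gaussian and inverse multiquadric kernels this holds for all large $n$, which gives the algebraic decay of the fill distance anticipated by Santin and Haasdonk.

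## 1. Introduction

The pivoted Cholesky algorithm produces a low-rank approximation of a kernel together with a sequence of points. The points are useful in their own right. They are the P-greedy centers of kernel interpolation [3] and the maximum-variance design of Gaussian process regression. In both roles, one expects them to spread over the domain.

Let $\Omega\subset\mathbb R^d$ be a *domain*, meaning here a nonempty compact set that is the closure of its interior. Let $K$ be a continuous kernel that is symmetric positive definite (SPD), so that every kernel matrix at distinct points is strictly positive definite. Starting from $R_0=K$, the algorithm selects a pivot $z_n\in\Omega$ and forms

$$
R_n(x,y)=R_{n-1}(x,y)-\frac{R_{n-1}(x,z_n)R_{n-1}(z_n,y)}{p_n},\qquad p_n=R_{n-1}(z_n,z_n).
$$

The residuals are positive semidefinite. Their supremum norms $\|R_n\|_\infty$ are positive, nonincreasing, and attained on the diagonal. For $0<\delta\le1$, *$\delta$-complete pivoting* accepts any pivot with $p_n\ge\delta\|R_{n-1}\|_\infty$, and *complete pivoting* is the case $\delta=1$. The fill distance of $Z_n=\{z_1,\dots,z_n\}$ is

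$$
h_{Z_n}=\max_{x\in\Omega}\min_{z\in Z_n}\|x-z\|.
$$

Jeong, Townsend, and Wang [7] proved that $\|R_n\|_\infty=\mathcal O(n^{-1/d})$ for Lipschitz kernels; see [6, 10] for other recent error bounds. They observed that convergence does not require $h_{Z_n}\to0$, and displayed two kernels whose pivots miss half of $[-1,1]$. Since neither kernel has the form $\varphi(\|x-y\|)$, they pointed to translation invariance as the kind of condition that excludes this behavior. Both examples, however, satisfy $K(-x,y)=K(x,y)$, so they are not strictly positive definite either. This leaves a question: *does translation invariance force the pivots of an SPD kernel to fill the domain?*

For kernels that generate Sobolev spaces, the answer is yes. Building on [3], Santin and Haasdonk [11] obtained $h_{Z_n}=\mathcal O(n^{-1/d+\epsilon})$, and Wenzel, Santin, and Haasdonk [14] removed the $\epsilon$. Density also follows from the no-empty-ball property of Vazquez and Bect [13], which holds when the reciprocal of the spectral density grows at most polynomially. These arguments place a compactly supported function from the native space inside a hole, where it keeps the residual large.

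No such function exists for many standard profiles $\varphi$, including

1. the Gaussian $e^{-r^2/\ell^2}$;
2. the inverse multiquadrics $(1+r^2/\ell^2)^{-\nu}$, $\nu>0$;
3. band-limited profiles such as $\sin(r)/r$.

In fact, on an interval, if the spectral density decays exponentially, then *every* sequence of distinct pivots sends the residual to zero [15, Thm. 1]. Convergence alone therefore says nothing about where the pivots are. Santin and Haasdonk note that their argument excludes infinitely smooth kernels, and suggest that the fill distance may still decay algebraically [11, Sec. 4.1].

### 1.1. Our contributions

Let $\mathcal P_m$ be the set of continuous nonconstant profiles $\varphi$ for which $\varphi(\|x-y\|)$ is positive semidefinite on $\mathbb R^m$. These classes shrink as $m$ grows. We show that the answer to the question changes between $\mathcal P_d$ and $\mathcal P_{d+1}$.

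**Contribution 1.** If $\varphi\in\mathcal P_{d+1}$ is Hölder continuous at the origin, then $h_{Z_n}\to0$ on every domain in $\mathbb R^d$ (Theorem 3.5). More precisely, scale $\Omega$ to have diameter one. For infinitely many $n$, every ball $B\subset\Omega$ of radius $r$ satisfies

$$
\#(Z_n\cap B)\ge c\,r^dn\qquad\text{whenever}\qquad r\ge C\left(\frac{\log n}{n^{1/d}}\right)^{1/(d+1)}.\tag{1.1}
$$

The constants depend only on $d$, $\delta$, and the Hölder exponent. The order $r^dn$ cannot be improved, since $\Omega$ contains a constant multiple of $r^{-d}$ disjoint balls of small radius $r$.

**Contribution 2.** For the Gaussian, the inverse multiquadrics, and all band-limited members of $\mathcal P_{d+1}$, (1.1) holds for all large $n$ (Corollary 4.1). This confirms the suggestion of [11] for these kernels. For general profiles and $\delta<1$, the restriction to infinitely many $n$ is necessary (Proposition 4.2).

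**Contribution 3.** The extra dimension cannot be dropped for any $d$. For $d\ge2$, the pivots of a Bessel kernel accumulate only on the boundary (Theorem 5.1). Thus the single profile $\sin(r)/r$ fills every planar domain, but puts only finitely many pivots in each compact subset of the interior of a solid. For $d=1$, we construct an entire SPD kernel whose pivots stay within any prescribed distance of the endpoints (Theorem 5.4).

### 1.2. Structure of the paper

Section 2 shows that a small residual forces many pivots into each ball. Section 3 proves that the residual does become small enough when $\varphi\in\mathcal P_{d+1}$. Section 4 considers bounds that hold at every step. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. A lower bound on the number of pivots in a ball in terms of the residual

In Sections 2–4, the pivots are $\delta$-complete and $\Omega$ is scaled to have diameter one.

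The Newton functions $u_j=R_{j-1}(\cdot,z_j)/p_j$, $j\le n$, span the same space as $K(\cdot,z_1),\dots,K(\cdot,z_n)$; see [9]. Since $R_{j-1}(x,z_j)^2\le p_j\|R_{j-1}\|_\infty$, they satisfy

$$
u_j(z_j)=1,\qquad u_j(z_i)=0\quad(i<j),\qquad |u_j|\le\delta^{-1/2}\ \text{ on }\Omega.\tag{2.1}
$$

Let $I_n$ denote interpolation at $Z_n$ from this space, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. The diagonal of the residual is the squared power function [7, Sec. 6.1], so

$$
|f(x)-I_nf(x)|^2\le\|R_n\|_\infty\|f\|_{\mathcal H}^2,\qquad f\in\mathcal H.\tag{2.2}
$$

We replace the compactly supported function of earlier arguments with a large family of functions that are only small outside a ball. If the ball held few pivots, this family would give the matrix $[u_j(z_i)]$ many tiny singular values. But that matrix has determinant one. Counting concentrated functions goes back to Landau [8], and determinants play a similar role in the equidistribution of Fekete points [1].

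**Lemma 2.1.** *Let $B\subset\Omega$ and $0<\eta<1$. Suppose that $f_1,\dots,f_k\in\mathcal H$ and $x_1,\dots,x_k\in\Omega$ satisfy:*

*(a) $[f_i(x_j)]$ is the identity matrix;*

*(b) $|f_i|\le\eta$ on $\Omega\setminus B$ for all $i$;*

*(c) $\|R_n\|_\infty\,\|\sum_ic_if_i\|_{\mathcal H}^2\le\|c\|^2/16$ for all $c\in\mathbb R^k$.*

*If $k\log(1/\eta)>4n\log(2n/\delta)$, then $\#(Z_n\cap B)>k/4$.*

*Proof.* Suppose that $\#(Z_n\cap B)\le k/4$. Write $f_c=\sum_ic_if_i$, and define a $k\times k$ matrix $E$ by

$$
(Ec)_j=c_j-I_nf_c(x_j).
$$

By (a), (c), and (2.2), each row of $E$ has squared norm at most $1/16$. Hence at most $k/4$ singular values of $E$ exceed $1/2$. There is therefore a subspace $W\subset\mathbb R^k$ of dimension $m\ge k/2$ on which $\|Ec\|\le\|c\|/2$ and $f_c$ vanishes on $Z_n\cap B$.

For $c\in W$, write $I_nf_c=\sum_jb_ju_j$. By (2.1),

$$
\tfrac12\|c\|\le\|c-Ec\|\le\sqrt{kn/\delta}\,\|b\|.
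$$

The linear map $c\mapsto b$ is thus injective on $W$, and $k\le2m\le2n$.

Let $U=[u_j(z_i)]_{i,j=1}^n$. The entries of $Ub$ are the values $f_c(z_i)$, so (b) gives

$$
\|Ub\|\le\eta\sqrt{kn}\,\|c\|\le4\eta n^2\delta^{-1/2}\|b\|.
$$

Thus $m$ singular values of $U$ are at most $4\eta n^2\delta^{-1/2}$. The others are at most $\|U\|_F\le n\delta^{-1/2}$. As $U$ is unit lower triangular,

$$
1=\det U\le\eta^m(4n^2\delta^{-1/2})^n\le\eta^{k/2}(2n/\delta)^{2n}.
$$

This contradicts the hypothesis. ∎

We next construct suitable functions in one variable. The parameter $\lambda$ lowers their bandwidth at the cost of a larger norm, which is needed for kernels with little spectral mass at high frequencies.

**Lemma 2.2.** *Let $0<a\le1$, let $M\ge12/a$ be an even integer, and let $\lambda\in\{1,2,4,\dots\}$. There are at least $aM/(4\pi)$ points $x_j\in[-a/2,a/2]$, and real functions $f_j\in L^2(\mathbb R)$ with spectrum in $[-2M/\lambda,2M/\lambda]$, such that $[f_i(x_j)]$ is the identity matrix,*

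$$
|f_j(x)|\le4\quad(|x|\le1),\qquad|f_j(x)|\le4e^{-aM/24}\quad(a\le|x|\le1),
$$

*and*

$$
\Big\|\sum_jc_jf_j\Big\|_{L^2(\mathbb R)}^2\le\frac{32\pi\lambda^{10M}}{M}\|c\|^2.\tag{2.3}
$$

*Proof.* Let $F_M(\theta)=\big(\sin(M\theta/2)/(M\sin(\theta/2))\big)^2$ be the normalized Fejér kernel, and put $\theta_j=2\pi j/M$. The $M$ translates $F_M(\cdot-\theta_j)$ sum to one, and each has integral $2\pi/M$ over a period. Set

$$
q=\lceil11/a\rceil,\qquad m=\lfloor M/q\rfloor\ge aM/24,\qquad T=F_MF_q^m.
$$

Then $T$ is a trigonometric polynomial of degree less than $2M$, and $0\le T\le F_M$. At distance at least $a/2$ from $2\pi\mathbb Z$, we have $F_q\le(2\pi/11)^2<1/e$, and so $T\le e^{-aM/24}$.

There are at least $aM/(4\pi)$ indices with $|\theta_j|\le a/2$. For these, define

$$
G_j(\theta)=T(\theta-\theta_j)+T(\pi-\theta-\theta_j).
$$

Since $G_j(\pi-\theta)=G_j(\theta)$, we can write $G_j(\theta)=Q_j(\sin\theta)$ for a polynomial $Q_j$ of degree less than $2M$. Also $\sum_jG_j\le2$, and $[G_j(\theta_i)]$ is the identity because $M$ is even.

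On $[-1,1]$, the map $\theta(x)=\arcsin(\lambda\sin(x/\lambda))$ is continuous and odd, with $|x|\le|\theta(x)|\le\pi/2$. Choose $x_j\in[-a/2,a/2]$ with $\theta(x_j)=\theta_j$. Writing $\operatorname{sinc}t=\sin(t)/t$, set

$$
f_j(x)=Q_j\big(\lambda\sin(x/\lambda)\big)\frac{\operatorname{sinc}(x/\lambda)}{\operatorname{sinc}(x_j/\lambda)}.
$$

These functions have the required spectrum and values at the $x_i$. The denominator exceeds $1/2$, so $|f_j(x)|\le2G_j(\theta(x))\le4$ on $[-1,1]$. For $a\le|x|\le1$, both arguments of $T$ in $G_j(\theta(x))$ are at distance at least $a/2$ from $2\pi\mathbb Z$. This gives the exponential bound.

To prove (2.3), let $Q=\sum_jc_jQ_j/\operatorname{sinc}(x_j/\lambda)$. Since $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(\theta+2\pi l)\le1$,

$$
\Big\|\sum_jc_jf_j\Big\|_{L^2}^2\le\lambda\int_{-\pi}^{\pi}Q(\lambda\sin\theta)^2\,d\theta.
$$

By Cauchy–Schwarz, $Q(\sin\theta)^2\le8\sum_jc_j^2G_j(\theta)$. Integrating proves (2.3) for $\lambda=1$. The same inequality gives $|Q|\le4\|c\|$ on $[-1,1]$, so Chebyshev's growth bound gives $|Q|\le4(2\lambda)^{2M}\|c\|$ on $[-\lambda,\lambda]$. For $\lambda\ge2$, (2.3) follows from $M\lambda(2\lambda)^{4M}\le\lambda^{10M}$. ∎

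Now suppose that $K$ is translation invariant, with Bochner representation

$$
K(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}\,d\mu(\xi).
$$

Let $s(t)$ be the largest number such that $\mu$ dominates $s(t)$ times Lebesgue measure on $\{\|\xi\|<t\}$. For positive integers $M$, define

$$
\Theta(M)=M^d\max_{\lambda\in\{1,2,4,\dots\}}\lambda^{-10dM}\,s\big(2\sqrt d\,M/\lambda\big).\tag{2.4}
$$

The maximum exists because $t^ds(t)$ is bounded.

**Theorem 2.3.** *There are constants $c_1,c_2,C_1>0$, depending only on $d$, with the following property. Let $M$ be a positive even integer and $B\subset\Omega$ a ball of radius $r$. If*

$$
\|R_n\|_\infty\le c_1\Theta(M)\qquad\text{and}\qquad(rM)^{d+1}\ge C_1n\log(2n/\delta),
$$

*then $\#(Z_n\cap B)\ge c_2(rM)^d$.*

*Proof.* Suppose that $f\in L^2(\mathbb R^d)$ has spectrum in $\{\|\xi\|\le t\}$ and that $s(t)>0$. Fourier inversion and Cauchy–Schwarz give, for every finite combination of point values,

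$$
\Big|\sum_i\beta_if(w_i)\Big|^2\le\|f\|_{L^2}^2\int_{\|\xi\|<t}\Big|\sum_i\beta_ie^{i\xi\cdot w_i}\Big|^2d\xi\le\frac{\|f\|_{L^2}^2}{s(t)}\sum_{i,j}\beta_i\beta_jK(w_i,w_j).
$$

Hence $f|_\Omega\in\mathcal H$ and $\|f\|_{\mathcal H}^2\le\|f\|_{L^2}^2/s(t)$.

Center $B$ at the origin and set $a=r/\sqrt d$, so that $(-a,a)^d\subset B\subset\Omega\subset[-1,1]^d$. If $C_1$ is large, then $aM\ge48d\log4$. Apply Lemma 2.2 with the maximizing $\lambda$ in (2.4), and take all $d$-fold tensor products.

This gives $k\ge(aM/4\pi)^d$ functions satisfying (a) of Lemma 2.1. They satisfy (b) with $\eta=e^{-aM/48}\ge4^de^{-aM/24}$. Their $L^2$ Gram matrix is a Kronecker power, so

$$
\Big\|\sum_ic_if_i\Big\|_{\mathcal H}^2\le\frac{(32\pi)^d}{\Theta(M)}\|c\|^2.
$$

Thus (c) holds if the constant $c_1$ of the theorem is $(32\pi)^{-d}/16$. Finally, for large $C_1$,

$$
k\log(1/\eta)\ge\frac{(aM)^{d+1}}{48(4\pi)^d}>4n\log(2n/\delta).
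$$

Lemma 2.1 gives the result. ∎

## 3. On the density of the pivots with one extra dimension

To obtain (1.1), we need the residual to fall below $c_1\Theta(M)$ within $\mathcal O(M^d)$ steps. The extra dimension enters only through the next lemma, which says that spectral mass on a shell is always accompanied by mass throughout the ball inside it.

**Lemma 3.1.** *If $\varphi\in\mathcal P_{d+1}$, then $\varphi(\|x-y\|)$ is SPD on $\mathbb R^d$, and its spectral measure satisfies*

$$
\mu\{t\le\|\xi\|<2t\}\le C_0\,t^ds(t),\qquad t>0,\tag{3.1}
$$

*where $C_0$ depends only on $d$.*

*Proof.* By Schoenberg's theorem [12], the spectral measure on $\mathbb R^{d+1}$ is a mixture, with respect to a finite measure $\gamma$, of the uniform probability measures on spheres of radius $\rho\ge0$. The measure $\mu$ is its projection to $\mathbb R^d$.

A sphere of radius $\rho>0$ projects to the density $\kappa_d\rho^{1-d}(\rho^2-\|\xi\|^2)^{-1/2}$ on $\{\|\xi\|<\rho\}$, where $\kappa_d>0$. This density is at least $\kappa_d\rho^{-d}$, so

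$$
s(t)\ge\kappa_d\int_{\rho>t}\rho^{-d}\,d\gamma(\rho).
$$

Spheres with $\rho\le t$ contribute nothing to the shell in (3.1). A sphere with $\rho>t$ contributes at most a dimensional constant times $(t/\rho)^d$: use its total mass if $\rho<4t$, and its density otherwise. This proves (3.1).

Since $\varphi$ is nonconstant, $s(t)>0$ for some $t$. Distinct exponentials are linearly independent on a ball, so the kernel is SPD. ∎

We bound the residual from above by polynomial approximation. Put

$$
\varepsilon(N)=\int\min\big\{1,(e\|\xi\|/N)^{2N}\big\}\,d\mu(\xi).
$$

The following is a version of the determinant estimate of DeVore, Petrova, and Wojtaszczyk [4].

**Lemma 3.2.** *Let $m\ge0$, $D=N^d$, and $q>D$. Then*

$$
\prod_{j=m+1}^{m+q}p_j\le\left(\frac{q\|R_m\|_\infty}{D}\right)^D\left(\frac{q\,\varepsilon(N)}{q-D}\right)^{q-D}.\tag{3.2}
$$

*In particular,*

$$
\|R_{m+2N^d}\|_\infty^2\le4\delta^{-2}\|R_m\|_\infty\,\varepsilon(N).\tag{3.3}
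$$

*Proof.* Translate so that $0\in\Omega$. The left side of (3.2) is the determinant of $G=[R_m(z_i,z_j)]_{i,j=m+1}^{m+q}$, and $G\preceq[K(z_i,z_j)]$.

The polynomials of total degree less than $N$ have dimension at most $D$. Choose orthonormal vectors $v_1,\dots,v_{q-D}\in\mathbb R^q$ orthogonal to their values at these $q$ pivots. On $\Omega$, the function $e^{i\xi\cdot z}$ differs from its Taylor polynomial of degree $N-1$ by at most $(e\|\xi\|/N)^N$, and from the zero polynomial by $1$. Bessel's inequality, integrated against $\mu$, gives

$$
\sum_lv_l^\top Gv_l\le q\,\varepsilon(N).
$$

Complete the $v_l$ to an orthonormal basis. In that basis, the remaining $D$ diagonal entries of $G$ sum to at most $\operatorname{tr}G\le q\|R_m\|_\infty$. Hadamard's inequality and the arithmetic–geometric mean inequality give (3.2). For (3.3), take $q=2D$ and use $p_j\ge\delta\|R_{m+q}\|_\infty$. ∎

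Condition (3.1) relates this upper bound to the threshold $\Theta$.

**Lemma 3.3.** *If (3.1) holds, then, with $C_2=2C_0(2\sqrt d)^d$,*

$$
\varepsilon(11dM)\le C_2\sum_{l\ge0}\Theta(2^lM).
$$

*Proof.* Split $\mathbb R^d\setminus\{0\}$ into the shells $t_l\le\|\xi\|<2t_l$, where $t_l=2^{l+1}\sqrt d\,M$ and $l\in\mathbb Z$. For $l\ge0$, (3.1) and the term $\lambda=1$ in (2.4) bound the mass of the shell by $\frac12C_2\Theta(2^lM)$.

For $l<0$, take $\lambda=2^{-l}$. The mass is then at most $\frac12C_2\lambda^{10dM-d}\Theta(M)$. Since $4e<11$, the integrand on this shell is at most $\lambda^{-22dM}$. These shells therefore contribute at most $\frac12C_2\Theta(M)\sum_{\lambda=2,4,\dots}\lambda^{-d}\le\frac12C_2\Theta(M)$. ∎

We have assumed no regularity of $\Theta$ from one scale to the next. Nevertheless, the residual cannot stay above the threshold forever.

**Lemma 3.4.** *Let $\varphi\in\mathcal P_{d+1}$ satisfy $\varphi(0)-\varphi(r)=\mathcal O(r^\alpha)$ for some $\alpha>0$. There is an integer $\Gamma=\Gamma(d,\alpha,\delta)$ such that*

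$$
\|R_{\Gamma M^d}\|_\infty\le c_1\Theta(M)
$$

*for infinitely many powers of two $M$.*

*Proof.* We first use the separation argument of [7]. Among $n$ pivots, two satisfy $\|z_i-z_j\|=\mathcal O(n^{-1/d})$ with $i<j$. Since $p_j$ is the squared $\mathcal H$-distance from $K(\cdot,z_j)$ to the span of the earlier translates,

$$
\delta\|R_n\|_\infty\le p_j\le2\big(\varphi(0)-\varphi(\|z_i-z_j\|)\big)=\mathcal O(n^{-\alpha/d}).
$$

Put $n_j=4(11d\,2^j)^d$ and $X_j=\|R_{n_j}\|_\infty$. The numbers

$$
Y_j=\sup_{i\ge j}2^{\alpha i}X_i
$$

are therefore finite, positive, and nonincreasing.

Let $C_3=4C_2/(c_1\delta^2)$, and choose an integer $J\ge1$ with $C_32^{\alpha(1-J)}/(1-2^{-\alpha})\le1/2$. Suppose that $X_{j+J}>c_1\Theta(2^j)$ for all large $j$. Since $n_i-n_{i-1}\ge2(11d\,2^i)^d$, (3.3) and Lemma 3.3 give

$$
X_i^2\le C_3X_{i-1}\sum_{l\ge0}X_{i+J+l}
$$

for all large $i$. Multiplying by $2^{2\alpha i}$ and taking the supremum over $i\ge j$ yields

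$$
Y_j^2\le\tfrac12Y_{j-1}Y_{j+1}.
$$

The positive ratios $Y_{j+1}/Y_j$ then at least double at every step. This is impossible, because they are at most one. The lemma follows with $\Gamma=4(11d\,2^J)^d$. ∎

**Theorem 3.5.** *Let $\Omega\subset\mathbb R^d$ be a domain of diameter one, and let $\varphi\in\mathcal P_{d+1}$ satisfy $\varphi(0)-\varphi(r)=\mathcal O(r^\alpha)$ for some $\alpha>0$. Every sequence of $\delta$-complete pivots for $\varphi(\|x-y\|)$ satisfies (1.1) for infinitely many $n$, simultaneously for all balls $B\subset\Omega$. The constants $c,C>0$ depend only on $d,\alpha,\delta$. In particular, $h_{Z_n}\to0$.*

*Proof.* Take $n=\Gamma M^d$ with $M\ge2$ as in Lemma 3.4. For $r$ as in (1.1),

$$
(rM)^{d+1}\ge C^{d+1}\Gamma^{-(d+1)/d}\,n\log n.
$$

If $C$ is large, Theorem 2.3 gives $\#(Z_n\cap B)\ge(c_2/\Gamma)r^dn$.

Hence every ball in $\Omega$ eventually contains a pivot. As $\Omega$ is the closure of its interior, the pivots are dense, and compactness gives $h_{Z_n}\to0$. ∎

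Radial symmetry was needed only for (3.1). The same proof applies, with constants also depending on $C_0$, to every nonconstant Hölder kernel whose spectral measure satisfies (3.1). This includes all such kernels with a radially nonincreasing spectral density.

## 4. Bounds on the fill distance at every step

### 4.1. Analytic kernels

For the usual analytic kernels, $\varepsilon$ and $\Theta$ can be compared directly, and no subsequence is needed.

**Corollary 4.1.** *Let $\varphi$ be a Gaussian, an inverse multiquadric, or a band-limited member of $\mathcal P_{d+1}$. Then (1.1) holds for all large $n$, with constants that may depend on $\varphi$. If $\Omega$ satisfies an interior cone condition, then*

$$
h_{Z_n}=\mathcal O\big(n^{-1/(d(d+1))}(\log n)^{1/(d+1)}\big).
$$

*Proof.* Let $N=\lfloor(n/2)^{1/d}\rfloor$. By (3.3) with $m=0$, we have $\|R_n\|_\infty=\mathcal O(\varepsilon(N)^{1/2})$. Below, $c',C'>0$ depend on $\varphi$ and $d$, and $M,N$ are large.

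In the Gaussian and band-limited cases, $\int\|\xi\|^{2N}d\mu\le(C'N)^N$, so $\varepsilon(N)\le N^{-N/2}$. Fix $t_0$ with $s(t_0)>0$. Taking the least admissible $\lambda\ge2\sqrt d\,M/t_0$ in (2.4) gives $\Theta(M)\ge M^{-C'M}$.

An inverse multiquadric has a positive, radially decreasing spectral density proportional to $\|\xi\|^{\nu-d/2}\mathbf K_{\nu-d/2}(\ell\|\xi\|)$, where $\mathbf K$ is the modified Bessel function. Up to a power of $\|\xi\|$, this decays like $e^{-\ell\|\xi\|}$. Hence

$$
\varepsilon(N)\le e^{-2N}+\mu\{\|\xi\|>N/e^2\}\le e^{-c'N},
$$

while $\lambda=1$ gives $\Theta(M)\ge e^{-C'M}$.

In each case, $\|R_n\|_\infty\le c_1\Theta(M)$ for $M=2\lfloor\kappa N\rfloor$ with a small fixed $\kappa>0$. Theorem 2.3 gives (1.1). Under a cone condition, every point of $\Omega$ is within $\mathcal O(r)$ of a ball of radius $r$ in $\Omega$ when $r$ is small. This bounds the fill distance. ∎

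### 4.2. Long gaps between good steps

Spectral mass at widely separated scales can keep the pivots in one place for a long time.

**Proposition 4.2.** *There is a Lipschitz profile belonging to every $\mathcal P_m$ with the following property. For each $\delta<1$ and each ball $B\subset\Omega$, some sequence of $\delta$-complete pivots satisfies $\#(Z_n\setminus B)=\mathcal O((\log n)^{3d+3})$ along a subsequence.*

*Proof.* Let $T_1=2$, $T_{k+1}=e^{T_k}$, and

$$
\varphi(r)=\sum_kT_k^{-2}e^{-T_k^2r^2}.
$$

We select pivots in stages, one for each large $k$, ending stage $k$ with at most $2\sqrt{T_k}$ pivots in total. Write $T=T_k$ and $N=\lceil\log^3T\rceil$.

The terms of $\varphi$ with index less than $k$ contribute at most $(C'T_{k-1}^2/N)^N=o(T^{-2})$ to $\varepsilon(N)$. The remaining terms contribute at most $(1+o(1))T^{-2}$. Begin the stage with $q=N^{d+1}$ steps of complete pivoting. Taking $q$th roots in (3.2) shows that the residual then has norm at most $(1+o(1))T^{-2}$.

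Next, take $\lfloor\sqrt T\rfloor$ pivots in $B$, each at distance at least $T^{-2/3}$ from all earlier pivots. Such points exist by comparing volumes. We check inductively that they are $\delta$-complete.

Let $\ell_j$ be the Lagrange functions of $I_n$. The identity $I_nf=I_{n-1}f+(f-I_{n-1}f)(z_n)u_n$ and (2.1) give $\sum_j|\ell_j|\le(1+\delta^{-1/2})^n$. The value $R_n(x,x)$ is the quadratic form of $K$ with coefficient $1$ at $x$ and coefficients $-\ell_j(x)$ at the $z_j$. Keeping only the $k$th Gaussian, we find at each proposed pivot that

$$
R_n(x,x)\ge T^{-2}\Big(1-2(1+\delta^{-1/2})^{2\sqrt T}e^{-T^{2/3}}\Big)=(1-o(1))T^{-2}.
$$

The pivot is therefore admissible for large $k$. At the end of the stage, $n\ge\lfloor\sqrt T\rfloor$, and at most $q+2\sqrt{\log T}$ pivots lie outside $B$. ∎

## 5. Translation-invariant kernels whose pivots are not dense

### 5.1. The Bessel kernel in two or more dimensions

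The simplest way to violate (3.1) is to take for $\mu$ the uniform probability measure on the unit sphere of $\mathbb R^d$. Its profile is

$$
\varphi(r)=\Gamma(d/2)\,(2/r)^{d/2-1}J_{d/2-1}(r),\tag{5.1}
$$

where $\Gamma$ now denotes the gamma function. This is $J_0(r)$ for $d=2$ and $\sin(r)/r$ for $d=3$. These kernels are SPD for $d\ge2$ [5], and their translates solve the Helmholtz equation. Boundary sampling is known to be useful for recovering such solutions [2]. Complete pivoting turns out to sample almost nowhere else.

**Theorem 5.1.** *Let $d\ge2$, and apply $\delta$-complete pivoting to the kernel (5.1) on any domain $\Omega\subset\mathbb R^d$. If $r\le1$ and $B(x_0,2r)\subset\Omega$, then, for every $n$,*

$$
\#\big(Z_n\cap B(x_0,r)\big)\le\big(1+2e(d+1)\delta^{-1/2}\big)^d.
$$

*Consequently, the pivots accumulate only on $\partial\Omega$, and $\inf_nh_{Z_n}>0$.*

*Proof.* Each Newton function satisfies $\Delta u_j+u_j=0$, so $u_j(x)e^t$ is harmonic on $\mathbb R^{d+1}$. For $x\in B(x_0,r)$, (2.1) bounds this function by $e\delta^{-1/2}$ on the ball of radius $r$ about $(x,0)$. The interior gradient estimate for harmonic functions gives

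$$
\|\nabla u_j(x)\|\le\frac{e(d+1)}{r\sqrt\delta}.
$$

For $i<j$, we have $u_j(z_j)-u_j(z_i)=1$. Any two pivots in $B(x_0,r)$ are thus at least $r\sqrt\delta/(e(d+1))$ apart. Comparing volumes proves the bound. ∎

### 5.2. A kernel on an interval

For $d=1$, the profile (5.1) is $\cos r$, which has rank two. We build an SPD kernel by adding cosines of rapidly increasing frequency and rapidly decreasing weight. Each cosine contributes two pivots, and we choose its frequency to steer both toward the endpoints.

Let $\Omega=[-1,1]$, fix $1/2\le b<1$, and put $E=\{x:b<|x|\le1\}$. The first pivot of a translation-invariant kernel is arbitrary, and we always take $z_1=-1$. For a small $\tau>0$, consider

$$
\varphi_k(r)=\cos\tau r+\sum_{j=1}^ka_j\cos\omega_jr,\qquad1\le\omega_1<\omega_2<\cdots,\qquad0<a_j\le2^{-j-1}\tau^2e^{-\omega_j^2}.\tag{5.2}
$$

The kernel $\varphi_k(x-y)$ has rank $2k+2$. Its columns span the space $V_k$ of sines and cosines with frequencies $\tau,\omega_1,\dots,\omega_k$.

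A *run* of $\varphi_k$ is any possible sequence of its $2k+2$ complete pivots with $z_1=-1$. There are finitely many runs, since each later pivot maximizes a nonconstant analytic function. By (5.2), $\varphi_k$ is positive, strictly concave, and decreasing on $[0,2]$, so every run has $z_2=1$.

Write $e_\nu(x)=e^{i\nu x}$. If $Z$ is unisolvent for $V_k$, let $I_Z$ denote interpolation from $V_k$, extended to complex data. Call $Z$ *$\nu$-good* if:

(i) $Z\subset E$;

(ii) $g=I_Ze_\nu$ satisfies $\|g-e_\tau\|_\infty<\tau^2$, and $|g|$ attains its maximum only in $E$;

(iii) some positive point and some negative point of $Z$ have Lagrange functions with no multiple zero in $[-1,1]$.

These conditions are open in $Z$. We will also use the following continuity property, which follows by induction on the number of steps.

**(C)** Suppose that continuous positive semidefinite kernels converge uniformly to a kernel of rank at least $n$. Then every limit point of their first $n$ complete pivots is a sequence of complete pivots for the limit kernel.

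The Lagrange functions of each new pair of pivots will be close to rescaled copies of

$$
\Lambda_1(\psi)=\tfrac12(1-\cos\psi-\sin\psi),\qquad\Lambda_2(\psi)=\sin\psi.
$$

Both functions change sign and have only simple zeros. Their derivatives have no common zero.

**Lemma 5.2.** *There is $\gamma=\gamma(b)>0$ with the following property. If $\beta_1^2+\beta_2^2=1$ and $y_1,y_2\in[-1,1]$ satisfy $|y_1-y_2|\ge1$, then*

$$
W(x,\psi)=\sum_{i=1}^2\beta_i(x-y_i)\Lambda_i(\psi)
$$

*satisfies $\max_{|x|\le b,\,\psi}W\le\max_{|x|\le1,\,\psi}W-\gamma$.*

*Proof.* By compactness, it suffices to exclude a global maximizer $(x_0,\psi_0)$ with $|x_0|<1$. At such a point, the affine function $W(\cdot,\psi_0)$ would be constant. Every $(x,\psi_0)$ would then be a maximizer, so $\partial_\psi W(x,\psi_0)=0$ for all $x$.

Since $y_1\ne y_2$, this forces $\beta_1\Lambda_1'(\psi_0)=\beta_2\Lambda_2'(\psi_0)=0$, so one $\beta_i$ vanishes. The constant $W(\cdot,\psi_0)$ is then zero. But the remaining $\Lambda_i$ changes sign, so the maximum is positive, a contradiction. ∎

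**Lemma 5.3.** *Let $\tau$ be sufficiently small, depending only on $b$. Suppose that all runs of $\varphi_k$ are $\nu$-good for a single $\nu$, and let $\mathcal N\subset\mathbb R$ be a null set. Then there are $\omega_{k+1}\notin\mathcal N$ and $\nu^+$ such that all runs of $\varphi_{k+1}$ are $\nu^+$-good whenever $a_{k+1}$ is small enough.*

*Proof.* Let $F$ be the finite set of all points in all runs of $\varphi_k$. For a run $Z$ and a frequency $\omega$ larger than those already used, put

$$
v=e_\omega-I_Ze_\omega.
$$

An *extension* of $Z$ is a sequence $(Z,y_1,y_2)$ in which $y_1$ maximizes $|v|$ and $y_2$ maximizes $|\operatorname{Im}(\overline{v(y_1)}\,v)|$. Equivalently, $y_1,y_2$ are complete pivots for the rank-two kernel $\operatorname{Re}(v(x)\overline{v(y)})$. By analyticity there are finitely many extensions, and each is unisolvent for $V_{k+1}$ with $\omega_{k+1}=\omega$. We first make all extensions good.

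*Step 1: outside a countable set of frequencies, no point $y_1\in E$ lies in the rational span of $F$.*

The function $v$ vanishes on $Z$, which contains $\pm1$. Hence $y_1\notin Z$, and $y_1$ is a critical point of $|v|^2$. Fix $x\in E\setminus Z$, let $\ell_j$ be the Lagrange functions of $Z$, and set

$$
A(\omega)=1-\sum_j\ell_j(x)e^{i\omega(z_j-x)},\qquad D(\omega)=\sum_j\ell_j'(x)e^{i\omega(z_j-x)}.
$$

Then

$$
\tfrac12(|v|^2)'(x)=\omega\operatorname{Im}A-\operatorname{Re}(\overline AD).
$$

Suppose that this analytic function of $\omega$ vanishes identically. The trigonometric sum $\operatorname{Im}A$ then tends to zero, so it is identically zero. Since $A\not\equiv0$, it follows that $\operatorname{Re}D\equiv0$. Thus

$$
\sum_j\ell_j(x)\sin\omega(z_j-x)\equiv0,\qquad\sum_j\ell_j'(x)\cos\omega(z_j-x)\equiv0.
$$

Take the pivot $z_j$ from (iii) whose sign is opposite to that of $x$. No other point of $[-1,1]$ has the same distance from $x$, so $\ell_j(x)=\ell_j'(x)=0$. This contradicts (iii).

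Each such $x$ is therefore critical for only countably many $\omega$. The rational span of $F$ is countable, which proves the claim.

*Step 2: the new pivots satisfy (i) and (iii).*

By Dirichlet's approximation theorem, there is a sequence $\omega\to\infty$ along which $e_\omega\to e_\nu$ on $F$. After a small perturbation, it avoids $\mathcal N$ and the exceptional set of Step 1. Along this sequence, $I_Ze_\omega\to g$ in $C^1$ for each run $Z$. The following estimates have absolute implied constants and hold for all extensions once $\omega$ is far enough along the sequence.

The function $e_\omega$ traverses the unit circle on every interval of length $2\pi/\omega$, so $\max|v|\to1+\max|g|$. By (ii), $y_1\in E$. Near equality in the triangle inequality gives $e_\omega(y_1)=-g(y_1)/|g(y_1)|+o(1)$. Therefore $v(y_1)=-2e_\tau(y_1)+\mathcal O(\tau^2)$, and

$$
\tfrac12\operatorname{Im}\big(\overline{v(y_1)}\,v(x)\big)=\tau(x-y_1)-\sin(\omega x-\tau y_1)+\mathcal O(\tau^2).
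$$

Near the endpoint farther from $y_1$, the modulus of this expression reaches $1+\tau(1+|y_1|)-\mathcal O(\tau^2)$. It follows that

$$
|y_2-y_1|\ge1+|y_1|-\mathcal O(\tau),\qquad|\sin(\omega y_2-\tau y_1)|\ge1-\mathcal O(\tau^2).
$$

For small $\tau$, the point $y_2$ thus lies in the other component of $E$. Also $e_\omega(y_2)=\pm i+\mathcal O(\tau)$.

The Lagrange functions $L_1,L_2\in V_{k+1}$ of the new points are real combinations of $\operatorname{Re}v$ and $\operatorname{Im}v$, determined by $v=v(y_1)L_1+v(y_2)L_2$. We have

$$
v(y_1)=-2+\mathcal O(\tau),\qquad v(y_2)=-1\pm i+\mathcal O(\tau),
$$

$$
v=e_\omega-1+\mathcal O(\tau),\qquad\omega^{-1}v'=ie_\omega+\mathcal O(\tau).
$$

Solving for $L_1$ and $L_2$ gives

$$
L_i(x)=\Lambda_i(\pm\omega x)+\mathcal O(\tau),\qquad\omega^{-1}L_i'(x)=\pm\Lambda_i'(\pm\omega x)+\mathcal O(\tau).\tag{5.3}
$$

For small $\tau$, neither $L_i$ has a multiple zero. Every extension therefore satisfies (i) and (iii). Fix such a frequency $\omega_{k+1}=\omega\ge1/\tau$.

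*Step 3: choice of $\nu^+$.*

By Step 1, there is a $\mathbb Q$-linear function $\chi$, on the rational span of all points of all extensions, that vanishes on $F$ and at none of the finitely many points $y_1$. For a given extension, the interpolant of the data $e_\tau(z)e^{it\chi(z)}$ is

$$
g_t=e_\tau+\sum_{j=1}^2\big(e^{it\chi(y_j)}-1\big)e_\tau(y_j)L_j.
$$

As $t\to0$, we have $|g_t|^2=1+2tw+o(t)$ uniformly, where

$$
w(x)=\sum_{j=1}^2\chi(y_j)L_j(x)\sin\tau(x-y_j).
$$

By (5.3), a positive multiple of $w(x)$ equals $W(x,\pm\omega x)+\mathcal O(\tau)$, with $W$ as in Lemma 5.2. The maximum of $W(x,\pm\omega x)$ over $[-1,1]$ is within $\mathcal O(1/\omega)$ of $\max W$. If $\tau$ is small compared with $\gamma(b)$, Lemma 5.2 shows that $w$ attains its maximum only in $E$. Hence, for one small $t>0$, the function $g_t$ has the properties in (ii) for every extension.

The numbers $t\chi(z)$ satisfy every integer relation that the points $z$ satisfy. Kronecker's theorem therefore provides $\sigma$ for which $e^{i\sigma z}$ is arbitrarily close to $e^{it\chi(z)}$ at all these points. For a close enough approximation, every extension is $\nu^+$-good with $\nu^+=\tau+\sigma$.

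*Step 4: choice of the weight.*

Let $a=a_{k+1}\to0$, and consider a convergent sequence of runs of $\varphi_{k+1}$. By (C), their first $2k+2$ points $Z^a$ converge to a run $Z$ of $\varphi_k$.

The residual $R_{2k+2}(x,y)$ is the Schur complement of the pivot block in a kernel matrix with one further row $x$ and column $y$. Subtract from this row the pivot rows, weighted by the Lagrange functions of $Z^a$ in $V_k$, and do the same for the column. This preserves the Schur complement and removes $\varphi_k$ from that row and column.

The off-diagonal blocks are now of order $a$, while the pivot block has a bounded inverse. The corner is $a\operatorname{Re}(v_a(x)\overline{v_a(y)})$, where $v_a=e_\omega-I_{Z^a}e_\omega$. Hence

$$
a^{-1}R_{2k+2}(x,y)\longrightarrow\operatorname{Re}\big(v(x)\overline{v(y)}\big)
$$

uniformly. By (C), the limit of the runs is an extension of $Z$. Since goodness is open, compactness shows that all runs are $\nu^+$-good for small $a$. ∎

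It remains to iterate the lemma and ensure that the limit is strictly positive definite.

**Theorem 5.4.** *For every $0<b<1$, there is an even entire function $\varphi$ such that $\varphi(x-y)$ is SPD on $\mathbb R$ and complete pivoting on $[-1,1]$, started at $-1$, never selects a point of $[-b,b]$. This holds however later ties are broken.*

*Proof.* We may assume that $b\ge1/2$. The only run of $\varphi_0$ is $Z=(-1,1)$. Its Lagrange functions $\sin(\tau(1\pm x))/\sin2\tau$ have simple zeros, and

$$
I_Ze_\nu(x)=\frac{\cos\nu}{\cos\tau}\cos\tau x+i\,\frac{\sin\nu}{\sin\tau}\sin\tau x.
$$

For $\nu$ slightly larger than $\tau$, this function is close to $e_\tau$, and its modulus increases strictly with $|x|$. Thus $Z$ is $\nu$-good, and Lemma 5.3 can be applied repeatedly.

By (C), there is $\rho_k>0$ such that every continuous positive semidefinite kernel within $\rho_k$ of $\varphi_k(x-y)$ has its first $2k+2$ pivots in $E$ when started at $-1$. Require also that $a_j\le2^{-j}\min_{k<j}\rho_k$. Then all pivots of $\varphi=\lim_k\varphi_k$ lie in $E$. The limit is entire, since (5.2) gives $a_j|\cos\omega_jz|\le2^{-j}e^{|z|^2/4}$.

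Finally, we use the freedom to avoid null sets. For $c,x\in\mathbb R^m$, put $Q_{c,x}(\omega)=|\sum_jc_je^{i\omega x_j}|^2$. Then

$$
\sum_{i,j}c_ic_j\varphi(x_i-x_j)\ge\sum_{k\ge1}a_kQ_{c,x}(\omega_k).\tag{5.4}
$$

Let $\mathcal B_m\subset\mathbb R^{2m+1}$ consist of the tuples whose entries are all zeros of a single function $Q_{c,x}\not\equiv0$. Each such zero is a simple zero of some derivative of $Q_{c,x}$. By the implicit function theorem, $\mathcal B_m$ is covered by countably many smooth images of open subsets of the parameter space $\mathbb R^{2m}$. It is therefore a null set.

By Fubini's theorem, we can choose each successive frequency outside a null set so that the sections of all the $\mathcal B_m$ remain null and $(\omega_1,\dots,\omega_{2m+1})\notin\mathcal B_m$ for every $m$. Lemma 5.3 permits these choices. For distinct $x_j$ and $c\ne0$, we have $Q_{c,x}\not\equiv0$, so the right side of (5.4) is positive. ∎

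## 6. Conclusion

Translation invariance does not make the Cholesky pivots dense in any dimension, even for analytic SPD kernels. For Hölder profiles, positive definiteness in one further dimension does. It also guarantees, at infinitely many steps, that each ball above the scale in (1.1) holds a fixed fraction of its proportional share of the pivots. These conclusions apply equally to P-greedy centers and to noise-free maximum-variance designs.

Several questions remain. We do not know whether the exponent $1/(d(d+1))$ in Corollary 4.1 can be raised to the packing limit $1/d$. Proposition 4.2 uses $\delta<1$, so it leaves open whether exact complete pivoting satisfies (1.1) for all large $n$ under the hypotheses of Theorem 3.5. We also have no characterization of the profiles in $\mathcal P_d\setminus\mathcal P_{d+1}$ whose pivots are dense.

## References

[1] R. Berman, S. Boucksom, and D. Witt Nyström, *Fekete points and convergence towards equilibrium measures on complex manifolds*, Acta Math., 207 (2011), pp. 1–27.

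[2] G. Chardon, A. Cohen, and L. Daudet, *Sampling and reconstruction of solutions to the Helmholtz equation*, arXiv:1301.0237.

[3] S. De Marchi, R. Schaback, and H. Wendland, *Near-optimal data-independent point locations for radial basis function interpolation*, Adv. Comput. Math., 23 (2005), pp. 317–330.

[4] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013), pp. 455–466.

[5] B. Fornberg, E. Larsson, and G. Wright, *A new class of oscillatory radial basis functions*, Comput. Math. Appl., 51 (2006), pp. 1209–1222.

[6] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863.

[7] S. Jeong, A. Townsend, and C. Wang, *Convergence of pivoted Cholesky for Lipschitz kernels*, arXiv:2509.13582.

[8] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967), pp. 37–52.

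[9] S. Müller and R. Schaback, *A Newton basis for kernel spaces*, J. Approx. Theory, 161 (2009), pp. 645–655.

[10] S. Neumayer, K. Pozharska, and T. Ullrich, *Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm*, arXiv:2609.01578.

[11] G. Santin and B. Haasdonk, *Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation*, Dolomites Res. Notes Approx., 10 (2017), pp. 68–78.

[12] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math., 39 (1938), pp. 811–841.

[13] E. Vazquez and J. Bect, *Convergence properties of the expected improvement algorithm with fixed mean and covariance functions*, J. Statist. Plann. Inference, 140 (2010), pp. 3088–3095.

[14] T. Wenzel, G. Santin, and B. Haasdonk, *A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution*, J. Approx. Theory, 262 (2021), 105508.

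[15] D. Yarotsky, *Examples of inconsistency in optimization by expected improvement*, J. Global Optim., 56 (2013), pp. 1773–1790.
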